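# The price of monotonicity in the estimation of the $\mathcal M$-index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cadena's estimator of the $\mathcal M$-index never reports a lighter tail when observations are increased. No nonconstant scale invariant estimator has this property. We determine what the property costs in accuracy, whether it is imposed fully or in part. Departure from monotonicity is measured by a defect $\nu\in[0,\infty]$, and a bounded defect extends consistency from exact power tails to the whole class $\mathcal M$. In Hall's model with second order parameter $\rho$, the best rate among all estimators of defect at most $\nu$ is $\min\{1,(1+\nu)/\log n\}\,n^{-p/(1+2p)}$, where $p=\rho\nu/(1+\nu)$. For every fixed $\nu<\infty$ we find the exact constant and an estimator attaining it. When the scale constant is known, monotonicity costs nothing, and Cadena's estimator is within 4.4% of optimal.

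## 1. Introduction

The heaviness of a tail $\overline F=1-F$ is usually summarized by its index of regular variation $-\alpha$, or by $\gamma=1/\alpha$. Estimators of this index are commonly compared in Hall's model [10],
$$\overline F(x)=Cx^{-\alpha}\big(1+O(x^{-\rho\alpha})\big).$$
Hall and Welsh [12] showed that the best uniform rate in this model is $n^{-\rho/(1+2\rho)}$, which the Hill estimator [14] attains. Drees [7] obtained asymptotic minimax risk bounds, Novak [17] nonasymptotic lower bounds, and Carpentier and Kim [3] the rate for unknown $\rho$.

The class $\mathcal M$ of Cadena and Kratz [2] is much larger. A tail belongs to it, with $\mathcal M$-index $-\alpha$, if and only if
$$\lim_{x\to\infty}\frac{\log\overline F(x)}{\log x}=-\alpha \tag{1}$$
(see [1, Theorem 1]). Starting from (1), Cadena [1] proposed to estimate $\gamma$ by
$$\hat\gamma_C=\frac{\log X_{n-k:n}}{\log(n/k)+\log C}, \tag{2}$$
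with $C=1$ or with $C$ supposed known.

The estimator (2) has a property that is not discussed in [1]: it is *monotone*. If some losses are revised upwards, the estimated tail does not become lighter. The Hill estimator is not monotone, since it decreases when the threshold observation is raised. In fact a monotone scale invariant estimator is constant, because any sample can be rescaled to dominate any other.

This suggests the following question. *How accurate can a monotone estimator be, and how much monotonicity must be given up to reach a prescribed accuracy?*

Say that an estimator of $\gamma$ has defect at most $\nu$ if raising each observation to its own power in $[1,\theta]$ divides the estimate by at most $\theta^\nu$. Our main result is that this constraint replaces $\rho$ by $\rho\nu/(1+\nu)$ in the Hall–Welsh exponent. The lower bound applies to all estimators. For $0<\nu<\infty$ it is attained, constant included, by an estimator that interpolates between those of Cadena and Hill.

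We know of no earlier bounds for tail index estimation under a monotonicity constraint. The closest results are the following.

- Estimation under (1) alone was studied, on the exponential scale, by Hall, Teugels and Vanmarcke [11] and by Zeevi and Glynn [19]. Slow rates there are due to the size of the model. Here they are due to the constraint, and for monotone estimators they already occur for Pareto laws.
- Slopes between distant order statistics go back to de Haan and Resnick [5].
- Gösgens, van Parys and Zwart [8] study the opposite constraint, scale invariance, and its effect on large deviations.

As for methods, optimizing under a sensitivity bound is in the spirit of Hampel [13], and our accuracy criterion is that of Huber [15]. Alternatives that change index beyond a threshold come from [12]. Matching a linear estimator with a hardest pair of laws follows Donoho [6] and Drees [7]. The additional step needed here is a coupling that turns the defect bound into a testing problem without losing a constant.

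Section 2 defines the defect and proves the consistency and optimality results. Section 3 applies them to existing estimators, and Section 4 concludes. A lemma on likelihood ratios is proved in the appendix.

## 2. Main results

Let $X_1,\dots,X_n$ be i.i.d., in a unit such that $X_i>1$. Put $Y_i=\log X_i$, with order statistics $Y_{(1)}\ge\dots\ge Y_{(n)}$.

We describe a law by a nondecreasing function $q:(0,\infty)\to(0,\infty)$ such that $Y_i=q(E_i)$, where $E_1,E_2,\dots$ are independent standard exponential variables. One may take $q(u)=\log F^{\leftarrow}(1-e^{-u})$. For $0<\alpha<\infty$, condition (1) is equivalent to $q(u)\sim\gamma u$ as $u\to\infty$.

An estimator is a measurable function $T$ of $(Y_1,\dots,Y_n)$, and $T[q]$ stands for $T(q(E_1),\dots,q(E_n))$. Functions and inequalities apply to vectors coordinatewise.

### 2.1 Defining the defect and a family of estimators

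**Definition.** An estimator $T$ has *defect at most* $\nu\in[0,\infty)$ if, for all $\theta\ge1$ and $y,y'\in(0,\infty)^n$,
$$y\le y'\le\theta y\quad\Longrightarrow\quad T(y')\ge\theta^{-\nu}\,T(y). \tag{3}$$
Defect $0$ means monotonicity, and $\nu=\infty$ means no constraint. We write $\lambda=\nu/(1+\nu)$, with $\lambda=1$ if $\nu=\infty$.

For $1\le k\le m<n$, let $\overline Y_k=k^{-1}\sum_{i\le k}Y_{(i)}$ and
$$\hat\gamma_{k,m,\nu}=\frac{\max\big\{\overline Y_k-Y_{(m+1)},\ \overline Y_k/(1+\nu)\big\}}{1+\log(m/k)}. \tag{4}$$
For $\nu=\infty$ and $m=k$ this is the Hill estimator. For $\nu=0$ and $m=n-1$ it is an averaged form of (2) with $C=1$.

**Lemma 2.1.** *The estimator (4) has defect at most $\nu$.*

*Proof.* Let $\nu<\infty$ and $G(a,b)=\max\{a-b,\,a/(1+\nu)\}$. This function is nondecreasing in $a$ and nonincreasing in $b$. Passing from $y$ to $y'$ in (3) does not decrease $\overline Y_k$, and it multiplies $Y_{(m+1)}$ by at most $\theta$. It therefore suffices to show that $b\mapsto b^\nu G(a,b)$ is nondecreasing.

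For $b\le\lambda a$ its logarithmic derivative is $\nu/b-1/(a-b)\ge0$. For $b\ge\lambda a$, $G$ does not depend on $b$. ∎

### 2.2 Consistency on $\mathcal M$

The perturbations in (3) are the ones that lead from exact power tails to $\mathcal M$.

**Theorem 1 (A bounded defect gives consistency on $\mathcal M$).** *Let every $T_n$ have defect at most $\nu<\infty$. Suppose that, for every $\alpha>0$, $T_n\to1/\alpha$ in probability whenever $\overline F(x)=x^{-\alpha}$ for all large $x$. Then $T_n\to1/\alpha$ in probability whenever (1) holds with $\alpha>0$. The same is true for almost sure convergence.*

*Proof.* Let $q(u)\sim\gamma u$ and $\theta>1$. Choose $u_0$ such that $\gamma u/\theta\le q(u)\le\theta\gamma u$ for $u\ge u_0$. Put $q_0(u)=q(u)/\theta^2$ for $u<u_0$, and $q_0(u)=\gamma u/\theta$ for $u\ge u_0$.

Then $q_0$ is nondecreasing and $q_0\le q\le\theta^2q_0\le\theta^2q$. By (3),
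$$\theta^{-2\nu}T_n[q_0]\le T_n[q]\le\theta^{2\nu}T_n[\theta^2q_0].$$
The outer terms converge to $\gamma\theta^{-2\nu-1}$ and $\gamma\theta^{2\nu+1}$. Let $\theta\downarrow1$. ∎

**Remark 2.1.** No class larger than $\mathcal M$ can appear in Theorem 1, because the monotone estimator $Y_{(1)}/\log n$ converges in probability to $\gamma$ only if $q(u)\sim\gamma u$ (compare [11]). Indeed, $E_{(1)}-\log n$ takes each sign with probability bounded away from zero, so convergence forces $q(\log n)/\log n\to\gamma$.

### 2.3 Asymptotic normality

Fix $\rho,A>0$ and $0\le c_0\le c_1$. Let $\mathcal H$ be the set of laws such that, for some $\gamma>0$ and $c\in[c_0,c_1]$,
$$|q(u)-\gamma(u+c)|\le\gamma Ae^{-\rho u}\qquad(u>0). \tag{5}$$
This is Hall's model in quantile form, with $C=e^c$. Pareto laws on $(1,\infty)$ have $c\ge0$.

**Lemma 2.2.** *Let $q\in\mathcal H$, $k\to\infty$ and $k/n\to0$. In each of the following statements, $N_n\overset{d}{\to}\mathcal N(0,1)$, and neither $N_n$ nor the $o_P(1)$ term depends on $q$.*

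*(a) We have*
$$\frac{Y_{(k+1)}}\gamma=\log\frac nk+c+\frac{N_n}{\sqrt k}+\Delta_n,\qquad|\Delta_n|\le(1+o_P(1))\,A\Big(\frac kn\Big)^\rho.$$

*(b) Let $a\ge0$, $w_i=i^a/\sum_{j\le k}j^a$ and $v_a=(2+2a)/(1+2a)$. Then*
$$\sum_{i\le k}w_i\frac{Y_{(i)}}\gamma=\sum_{i\le k}w_i\log\frac ni+c+\sqrt{\frac{v_a}k}\,N_n+\Delta_n,\qquad|\Delta_n|\le\Big(\frac{1+a}{1+a+\rho}+o_P(1)\Big)A\Big(\frac kn\Big)^\rho.$$
*For $a=0$, the first sum on the right equals $1+\log(n/k)+O(k^{-1}\log k)$.*

*Proof.* By (5), $|Y_{(i)}/\gamma-E_{(i)}-c|\le AU_i^\rho$, where the $U_i=e^{-E_{(i)}}$ are uniform order statistics. Since $\max_{i\le k+1}|nU_i-i|/k\to0$ in probability, the bounds on $\Delta_n$ follow.

By Rényi's representation [18], $E_{(i)}=\sum_{j=i}^nZ_j/j$ with independent standard exponential $Z_j$. The mean of $E_{(i)}$ is thus $\log(n/i)+O(1/i)$, and $\sum_i w_i/i=O(k^{-1}\log k)$. Moreover
$$\sum_{i\le k} w_iE_{(i)}=\sum_{j\le n}\frac{W_j}{j}Z_j,\qquad W_j=\sum_{i\le\min(j,k)}w_i.$$
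Here $W_j/j\le1/k$, and $k\sum_jW_j^2/j^2\to\int_0^1x^{2a}\,dx+1=v_a$. Lyapunov's theorem gives (b), and it gives (a) in the same way. The last assertion is Stirling's formula. ∎

Fix $\eta\in(0,1/2)$ and put $z=\Phi^{-1}(1-\eta)$, where $\Phi$ is the standard normal distribution function. The *error* $R(T)$ of an estimator is the infimum of the $\varepsilon\ge0$ such that
$$P\big(T[q]>\gamma e^{\varepsilon}\big)\le\eta\quad\text{and}\quad P\big(T[q]<\gamma e^{-\varepsilon}\big)\le\eta\qquad\text{for all }q\in\mathcal H.$$
It is the half-length of the equal-tailed confidence interval for $\log\gamma$ centred at $\log T$. Let $R_n(\nu)$ be the infimum of $R(T)$ over all estimators of defect at most $\nu$.

The lower bounds use the following form of local asymptotic normality. Its proof is standard and is given in the appendix.

**Lemma 2.3.** *Let $\xi=\xi_n$ be Lipschitz and nondecreasing on $[0,\infty)$, with $\xi(0)=0$. Suppose that $\|\xi'\|_\infty\to0$ and $n\int_0^\infty\xi'(u)^2e^{-u}\,du\to\sigma^2<\infty$. For $\tau\in\{-1,0,1\}$, let $P_\tau$ be the law of $n$ i.i.d. variables with survival function $e^{-u-\tau\xi(u)}$. Then the total variation distance between $P_\tau$ and $P_{\tau'}$ tends to $2\Phi(|\tau-\tau'|\sigma/2)-1$.*

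*In particular, if $|\tau-\tau'|\sigma<2z$ and $n$ is large, any two sets with $P_\tau(D)\ge1-\eta$ and $P_{\tau'}(D')\ge1-\eta$ intersect.*

Note that under $P_\tau$ the coordinates of $u+\tau\xi(u)$ are independent and standard exponential.

### 2.4 Optimal accuracy when the scale is unknown

**Theorem 2 (The price of monotonicity).** *Let $c_0<c_1$, and put $p=\lambda\rho=\rho\nu/(1+\nu)$. As $n\to\infty$, uniformly in $\nu\in[0,\infty]$,*
$$R_n(\nu)\asymp\min\Big\{1,\frac{1+\nu}{\log n}\Big\}\,n^{-p/(1+2p)}. \tag{6}$$
*More precisely, let $\nu=\nu_n$.*

*(i) If $\nu\log n\to0$, in particular if $\nu=0$, then*
$$R_n(\nu)\sim\frac{c_1-c_0}{2\log n}.$$
*This is attained by (2) with $k=\lceil\log n\rceil$ and $\log C=(c_0+c_1)/2$.*

*(ii) If $\nu\log n\to\infty$ and $\nu/\log n\to0$, in particular if $\nu\in(0,\infty)$ is fixed, then, with $B=Ae^{(\rho-p)c_1}$,*
$$R_n(\nu)\sim\frac{(1+\nu)(1+2p)^2}{\log n}\;B^{1/(1+2p)}\left(\frac{z^2}{2e\,p^2\,n}\right)^{p/(1+2p)}. \tag{7}$$
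*This is attained by (4), with $k$ and $m$ as in Step 1 below.*

*(iii) If $\liminf\nu/\log n>0$, then $R_n(\nu)\asymp n^{-\rho/(1+2\rho)}$.*

*Proof.* We begin with (ii). Define $t,s,b,\kappa$ by
$$e^{(1+2p)t}=\frac{2e\,p^2B^2n}{z^2},\qquad s+c_1=\lambda(t+c_1),\qquad b=Ae^{-\rho s}=Be^{-pt},\qquad\kappa=ne^{1-t}.$$
The assumptions on $\nu$ give
$$t\sim\frac{\log n}{1+2p},\qquad s\to\infty,\qquad t-s=\frac{t+c_1}{1+\nu}\to\infty.$$
The definitions also give
$$2p^2b^2\kappa=z^2. \tag{8}$$
Hence $b\to0$ and $\kappa\to\infty$. The right side of (7) is asymptotic to $(1+2p)b/(t-s)$.

*Step 1: the upper bound in (ii).* Take $k=\lceil\kappa\rceil$ and $m=\lceil ne^{-s+\sqrt b}\rceil$. Then $m/n\to0$, $m/k\to\infty$, $(k/n)^\rho=o(b)$ and $A(m/n)^\rho\sim b$. By (8), $\sqrt{2/k}\sim2pb/z$ and $m^{-1/2}=o(b)$.

Apply Lemma 2.2(b) with $a=0$ at $k$, and Lemma 2.2(a) at $m$. Uniformly on $\mathcal H$,
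$$\frac{\lambda\overline Y_k-Y_{(m+1)}}\gamma=(1-\lambda)(c_1-c)+\sqrt b+O_P(b).$$
This is positive with probability tending to one. On that event the maximum in (4) equals its first argument, and
$$\Big(1+\log\frac mk\Big)\Big(\frac{\hat\gamma_{k,m,\nu}}\gamma-1\Big)=\frac{2pb}zN_n+\Delta_n,\qquad|\Delta_n|\le(1+o_P(1))\,b.$$
For fixed $h>0$, the probability that the right side exceeds $(1+h)(1+2p)b$ is at most $\Phi(-(1+h)z)+o(1)$, which is eventually less than $\eta$. The other tail is treated in the same way. Since $1+\log(m/k)\sim t-s$, Lemma 2.1 gives the upper bound.

*Step 2: two laws in $\mathcal H$.* This step uses only $s\to\infty$ and $b=Ae^{-\rho s}$. Fix $\omega\in(0,1)$, and put
$$\delta=\omega\rho b,\qquad s'=s+1/\rho,\qquad c=c_1-\sqrt b,\qquad q_\pm(u)=u+c\pm\delta(u-s')_+.$$
For $u\ge s'$ we have $q_\pm(u)=(1\pm\delta)(u+c_\pm)$ with $c_\pm=c+O(bs)$. Since $bs=o(\sqrt b)$, both $c_\pm$ lie in $[c_0,c_1]$ for large $n$. The distance from $q_\pm(u)$ to this line is
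$$\delta(s'-u)_+=\omega b\,\big(1+\rho(s-u)\big)_+\le\omega be^{\rho(s-u)}=\omega Ae^{-\rho u}.$$
Thus, for large $n$, $q_\pm\in\mathcal H$ with $\gamma=1\pm\delta$. Every positive multiple of $q_\pm$ also lies in $\mathcal H$.

*Step 3: the coupling.* Put
$$t'=t-2+e^{s'-t+1},\qquad\mu=\frac{t'-s'}{t'+c},\qquad\theta=\frac{q_+(t')}{q_-(t')}=\frac{1+\delta\mu}{1-\delta\mu},\qquad1+\beta=\frac{1+\delta}{\theta(1-\delta)}.$$
For large $n$ we have $0<\mu<1$, so $\theta>1$ and $\beta>0$. The law $\theta q_-$ has a lighter tail than $q_+$, although it has larger quantiles on $(0,t')$.

Let $\xi(u)=0$ for $u\le s'$, and
$$\xi(u)=\beta\int_{s'}^u\min\{1,e^{x-t+1}\}\,dx\qquad(u\ge s').$$
This function is convex and nonnegative, and it equals $\beta(u-t')$ for $u\ge t-1$. Therefore
$$\beta(u-t')_+\le\xi(u)\le\beta(u-s')_+.$$
We claim that
$$q_+(u)\le\theta\,q_-\big(u+\xi(u)\big)\le\theta\,q_+(u)\qquad(u>0). \tag{9}$$

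For $u\le t'$, the left inequality holds because $q_+/q_-$ is nondecreasing. For $u\ge t'$, it holds because
$$\theta q_-\big(u+\beta(u-t')\big)=q_+(t')+(1+\delta)(u-t')=q_+(u).$$
For the right inequality, $(1-\delta)\beta=(1+\delta)/\theta-(1-\delta)\le2\delta$, so
$$q_-\big(u+\xi(u)\big)=q_-(u)+(1-\delta)\xi(u)\le q_-(u)+2\delta(u-s')_+=q_+(u).$$
This proves (9).

*Step 4: the lower bound in (ii).* Since $s+c_1=\lambda(t+c_1)$ and $t'=t-2+o(1)$,
$$1-\mu-\lambda=\frac{(s'+c)-\lambda(t'+c)}{t'+c}\sim\frac{1/\rho+2\lambda}t=\frac{1+2p}{\rho t}. \tag{10}$$
As $\lambda t\to\infty$, this gives $1-\mu\sim\lambda$. By the mean value theorem,
$$\log(1+\beta)=2\big(\operatorname{artanh}\delta-\operatorname{artanh}(\delta\mu)\big)\sim2\delta\lambda=2\omega pb.$$
So $\|\xi'\|_\infty=\beta\to0$, and by (8),
$$n\int_0^\infty\xi'(u)^2e^{-u}\,du=\beta^2\kappa\,\big(2-e^{s'-t+1}\big)\to4\omega^2z^2.$$
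Lemma 2.3 therefore applies with $\sigma=2\omega z<2z$.

Let $T$ have defect at most $\nu$, and let $\varepsilon>R(T)$. Consider the following subsets of $(0,\infty)^n$:
$$D=\big\{u:\ T(q_+(u))\ge(1+\delta)e^{-\varepsilon}\big\},\qquad D'=\big\{u:\ T\big(\theta q_-(u+\xi(u))\big)\le\theta(1-\delta)e^{\varepsilon}\big\}.$$
By Step 2, $P_0(D)\ge1-\eta$ and $P_1(D')\ge1-\eta$. Hence they intersect for all $n$ beyond a value that does not depend on $T$.

At a common point, (9) and (3) give $\theta(1-\delta)e^\varepsilon\ge\theta^{-\nu}(1+\delta)e^{-\varepsilon}$. By convexity, $\operatorname{artanh}(\delta\mu)\le\mu\operatorname{artanh}\delta$. Since $(1+\nu)(1-\lambda)=1$, we obtain
$$\varepsilon\ge\operatorname{artanh}\delta-(1+\nu)\operatorname{artanh}(\delta\mu)\ge(1+\nu)(1-\lambda-\mu)\operatorname{artanh}\delta.$$
By (10), the right side is asymptotic to $\omega(1+2p)b/(t-s)$. Letting $\omega\uparrow1$ proves (ii).

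*Step 5: proof of (i).* For the stated estimator, Lemma 2.2(a) gives, uniformly on $\mathcal H$,
$$(\log n)\Big(\frac{\hat\gamma_C}{\gamma}-1\Big)=c-\frac{c_0+c_1}2+o_P(1).$$
This is the upper bound.

For the lower bound, fix $c\in(c_0,c_1)$ and let $t=\log n+\log\log n$. Put
$$\gamma_1=\frac{t+c_1}{t+c},\qquad q_1(u)=\gamma_1(u+c),\qquad q_2(u)=u+c_1.$$
On $(0,t]$ we have $q_1\le q_2\le(c_1/c)q_1$. Let $T$ have defect at most $\nu$, and let $\varepsilon>R(T)$. With probability at least $1-2\eta-1/\log n$, which is positive for large $n$, we have simultaneously $E_{(1)}\le t$, $T[q_1]\ge\gamma_1e^{-\varepsilon}$ and $T[q_2]\le e^\varepsilon$. Then (3) gives
$$2\varepsilon\ge\log\gamma_1-\nu\log(c_1/c)\sim\frac{c_1-c}{\log n}.$$
Let $c\downarrow c_0$.

*Step 6: proof of (iii).* Suppose that $\nu\ge a\log n$ with $a>0$. Take $k=\lceil n^{2\rho/(1+2\rho)}\rceil$ and $m=Lk$, where $L\ge e^{1/a}$ is a fixed integer. By Lemma 2.2, uniformly on $\mathcal H$,
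$$\frac{\overline Y_k-Y_{(m+1)}}\gamma=1+\log L+O_P\big(n^{-\rho/(1+2\rho)}\big).$$
Also $\overline Y_k/(1+\nu)\le\gamma/a\le\gamma\log L$ with probability tending to one. So (4) has the stated rate.

For the lower bound, use Step 2 with $s=\log n/(1+2\rho)$, and take $\xi(u)=2\delta(u-s')_+/(1-\delta)$. Then $q_+(u)=q_-(u+\xi(u))$. Lemma 2.3 applies with $\sigma=2\omega\rho Ae^{-1/(2\rho)}$, which is less than $2z$ for small $\omega$. For any estimator, the sets $D$ and $D'$ of Step 4, now with $\theta=1$, therefore intersect. Hence $\varepsilon\ge\delta=\omega\rho A\,n^{-\rho/(1+2\rho)}$.

*Step 7: proof of (6).* In each of the three cases, the result agrees with (6). By passing to subsequences, it remains to show that $R_n(\nu)\asymp1/\log n$ when $\nu\log n$ is bounded. The upper bound follows from $R_n(\nu)\le R_n(0)$.

For the lower bound, let $x_n\to\infty$ with $x_n\le\log n$. Part (ii) gives a constant $K>0$ such that, for large $n$,
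$$R_n(\nu)\log n\ge R_n(x_n/\log n)\log n\ge Ke^{-\rho x_n}.$$
Since $x_n$ may grow arbitrarily slowly, $R_n(\nu)\log n$ cannot tend to zero along a subsequence. ∎

**Remark 2.2.** The Hall–Welsh rate can be attained if and only if $\liminf\nu_n/\log n>0$. Indeed, let $x=\log n/(1+\nu)\ge1$. The ratio of the right side of (6) to that rate is at least $x^{-1}\exp\{\rho x/(1+2\rho)^2\}$, which tends to infinity with $x$.

**Remark 2.3.** For $\rho=1$, the optimal rates are as follows.

| defect $\nu$ | $0$ | $1/2$ | $1$ | $3$ | $\log n$ |
|---|---|---|---|---|---|
| rate | $1/\log n$ | $n^{-1/5}/\log n$ | $n^{-1/4}/\log n$ | $n^{-3/10}/\log n$ | $n^{-1/3}$ |

For $\nu=1$, the optimal estimator uses $k\asymp n^{1/2}$ and $m\asymp n^{3/4}$.

### 2.5 Optimal accuracy when the scale is known

**Theorem 3 (Monotonicity is free when $C$ is known).** *Let $c_0=c_1=c$ and $v=(2+2\rho)/(1+2\rho)$. Then*
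$$R_n(0)\sim R_n(\infty)\sim\frac{(1+\rho)(1+2\rho)}{\log n}\;A^{1/(1+2\rho)}\left(\frac{z^2}{v\rho^2n}\right)^{\rho/(1+2\rho)}. \tag{11}$$
*For the $k$ given in the proof, this is attained by the monotone estimator*
$$\tilde\gamma=\frac{\sum_{i\le k}i^\rho\,Y_{(i)}}{\sum_{i\le k}i^\rho\,\big(\log(n/i)+c\big)}.$$

*Proof.* Define $t,b,\kappa$ by
$$e^{(1+2\rho)t}=\frac{v\rho^2A^2n}{z^2},\qquad b=Ae^{-\rho t},\qquad\kappa=ne^{-t}.$$
Then $v\rho^2b^2\kappa=z^2$, and the right side of (11) is asymptotic to $(1+\rho)b/t$.

Take $k=\lceil\kappa\rceil$. Lemma 2.2(b) with $a=\rho$ gives, as in Step 1 above,
$$t\,R(\tilde\gamma)\le(1+o(1))\Big(\frac v2\,b+z\sqrt{\frac v\kappa}\Big)=(1+o(1))(1+\rho)\,b.$$

For the lower bound, fix $\omega\in(0,1)$ and let $d=\omega(1+\rho)b/(t+c)$. Put
$$\xi(u)=\begin{cases}\omega\rho b\,(e^u-1)/(e^t-1),&u\le t,\\[2pt] d(u+c)-\omega b\,e^{-\rho(1+d)(u-t)},&u\ge t.\end{cases}$$
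This function is continuous and increasing, and $\|\xi'\|_\infty=O(b)$. Since $d=o(b)$,
$$n\int_0^\infty\xi'(u)^2e^{-u}\,du\sim\omega^2\rho^2b^2\kappa\Big(1+\frac1{1+2\rho}\Big)=\omega^2z^2.$$

For $\tau=\pm1$, consider the observations $Y_i=u_i+c$ under $P_\tau$. Their law $q_\tau$ satisfies $q_\tau(x)=u+c$ at $x=u+\tau\xi(u)$. With $g(u)=d(u+c)-\xi(u)$, this reads
$$q_\tau(x)=\frac{x+c+\tau g(u)}{1+\tau d}.$$
So $q_\tau\in\mathcal H$, with $\gamma=1/(1+\tau d)$, provided that $|g(u)|\le Ae^{-\rho x}$. We check this for large $n$.

If $u\ge t$, then $x\le t+(1+d)(u-t)+d(t+c)$. Hence
$$0\le g(u)\le\omega e^{\rho d(t+c)}Ae^{-\rho x},$$
and $d(t+c)\to0$.

If $u=t-h$ with $0\le h<t$, then $x=u+O(b)$ and, uniformly in $h$,
$$\frac{g(u)}{\omega b}=\big(1+\rho-\rho e^{-h}\big)-\frac{(1+\rho)h}{t+c}+o(1).$$
The first term lies between $1$ and $1+\rho h\le e^{\rho h}$, and the others are $o(1)\,e^{\rho h}$. Hence $|g(u)|\le(\omega+o(1))Ae^{-\rho x}$.

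Now let $T$ be any estimator and $\varepsilon>R(T)$. By Lemma 2.3 with $\tau=-1$, $\tau'=1$ and $\sigma=\omega z$, the events $\{T\ge e^{-\varepsilon}/(1-d)\}$ and $\{T\le e^\varepsilon/(1+d)\}$ intersect. Thus $\varepsilon\ge\operatorname{artanh}d\sim\omega(1+\rho)b/t$. Let $\omega\uparrow1$. ∎

**Remark 2.4.** In [1, Theorem 4 and Remark 2.3], a centred normal limit is stated for every intermediate sequence $k$, and the rate $n^{-1/2}$ is inferred from it. That argument drops the term $\Delta_n$ of Lemma 2.2(a), which in general is negligible only when $k$ grows slowly enough. By Theorem 3, knowing $C$ improves the uniform Hall–Welsh rate by exactly a factor $\log n$.

## 3. Applications to existing estimators

### 3.1 Cadena's estimator

When $C$ is unknown, Theorem 2(i) shows that (2) is asymptotically optimal among monotone estimators. When $C$ is known, it is nearly optimal among all estimators.

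**Corollary.** *Let $c_0=c_1=\log C$. For all $\rho$, $A$ and $\eta$, there is a sequence $k=k(n)$ such that*
$$\limsup_{n\to\infty}\frac{R(\hat\gamma_C)}{R_n(\infty)}\le\frac{e^{2/e}}2<1.044.$$

*Proof.* For $a,v>0$, let
$$M(a,v)=\min_{k>0}\big\{aA(k/n)^\rho+z\sqrt{v/k}\big\}.$$
The minimum is attained at some $k\asymp n^{2\rho/(1+2\rho)}$, and rescaling $k$ shows that
$$M(a,v)=a^{1/(1+2\rho)}v^{\rho/(1+2\rho)}M(1,1).$$
Put $t=\log n/(1+2\rho)$ and $x=(1+\rho)/(1+2\rho)$. For the minimizing $k$, Lemma 2.2(a) gives $tR(\hat\gamma_C)\le(1+o(1))M(1,1)$.

The number $\kappa$ in the proof of Theorem 3 is the minimizer for $(a,v)=(x,2x)$, so $tR_n(\infty)\sim M(x,2x)$. Finally, $M(1,1)/M(x,2x)=\frac12(2/x)^x$, which is largest at $x=2/e$. ∎

### 3.2 Linear estimators

The estimators of Hill, Cadena, and de Haan and Resnick are linear in the $Y_{(i)}$. So are the qq-estimator [16] and the kernel estimators of [4]; see [9] for background. For linear estimators, consistency on $\mathcal M$ already forces the loss of a power of $n$, with no assumption on the defect.

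**Theorem 4 (The price of consistency on $\mathcal M$).** *Let $c_0<c_1$ and $r=\rho/(1+2\rho)$. Let $T_n=\sum_iw_{n,i}Y_{(i)}$, with arbitrary nonrandom real weights. Suppose that $T_n\to1/\alpha$ in probability for every continuous $F$ satisfying (1) with $\alpha>0$. Then there is $\zeta>0$ such that $R(T_n)\ge n^{-r+\zeta}$ for all large $n$.*

*Proof.* Suppose not. Then for each integer $j>3/r$ there are arbitrarily large $n=n_j$ with $R(T_n)<\varepsilon_j:=n^{-r+1/j}$. Put
$$\delta_j=n^{-r+2/j},\qquad s_j=\frac{r-3/j}\rho\,\log n,\qquad t_j=(1-2r+5/j)\log n.$$
Since $r/\rho=1-2r$, we have $t_j/s_j\to1$. Choose the $n_j$ successively so that $\log n_j\ge j^2$ and $t_{j-1}\le s_j/j$.

Let $W(u)$ be the Lebesgue measure of $(0,u]\cap\bigcup_j[s_j,t_j]$, so that $W(u)=o(u)$. Let $c=(c_0+c_1)/2$ and $\ell(u)=u+c$. Then $q=\ell-W/2$ defines a continuous law satisfying (1) with $\gamma=1$.

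Let $W_j=W$ on $(0,s_j]$, and $W_j(u)=W(s_j)+u-s_j$ for $u\ge s_j$. Put $q_j=\ell-\delta_jW_j$. For $u\ge s_j$ we have $q_j(u)=(1-\delta_j)(u+c'_j)$, where $c'_j\to c$. For $u<s_j$, the distance from $q_j(u)$ to this line is at most
$$\delta_j(s_j-u)\le\rho^{-1}\delta_je^{\rho(s_j-u)}=\rho^{-1}n^{-1/j}e^{-\rho u}.$$
So, for large $j$, $q_j\in\mathcal H$ with $\gamma=1-\delta_j$.

Put $\xi=\delta_j(W_j-W)/(1-\delta_j)$. This function is nondecreasing and vanishes on $[0,t_j]$, and
$$(\ell-\delta_jW)(u)=q_j\big(u+\xi(u)\big).$$
For large $j$,
$$n\int_0^\infty\xi'(u)^2e^{-u}\,du\le4n\delta_j^2e^{-t_j}=4n^{-1/j}\to0.$$
By Lemma 2.3, samples from $\ell-\delta_jW$ and from $q_j$ are at total variation distance $o(1)$. Hence, with probability at least $1-2\eta-o(1)$,
$$T_n[\ell-\delta_jW]\le(1-\delta_j)e^{\varepsilon_j}\qquad\text{and}\qquad T_n[\ell]\ge e^{-\varepsilon_j}.$$

We have $\ell-\delta_jW=(1-2\delta_j)\ell+2\delta_jq$, and all three functions are increasing. On the event above, linearity therefore gives
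$$T_n[q]\le\frac{(1-\delta_j)e^{\varepsilon_j}-(1-2\delta_j)e^{-\varepsilon_j}}{2\delta_j}=\frac12+O\Big(\frac{\varepsilon_j}{\delta_j}\Big)=\frac12+o(1).$$
This contradicts $T_n[q]\to1$ in probability. ∎

**Remark 3.1.** The loss $\zeta$ can be arbitrarily small. Fix $\nu\in(0,\infty)$, take $k$ and $m$ from Step 1, and keep only the first argument of the maximum in (4). This linear estimator still has error at most $1+o(1)$ times the right side of (7). It is consistent on $\mathcal M$, because $\overline Y_k/t\to\gamma$ and $Y_{(m+1)}/t\to\lambda\gamma$ in probability. The same limits show that (4) itself is consistent on $\mathcal M$.

**Remark 3.2.** Linearity cannot be dropped from Theorem 4. Project a rate-optimal Hill estimator onto the interval with endpoints $e^{\pm1/\sqrt{\log n}}\,Y_{(1)}/\log n$. The result is consistent on $\mathcal M$. With probability tending to one, uniformly on $\mathcal H$, it equals the Hill estimator. By Remark 2.2, its defect is at least of order $\log n$.

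## 4. Conclusions

When the scale constant is unknown, a monotone estimator cannot converge uniformly faster than $1/\log n$, and Cadena's estimator attains the optimal constant. Any fixed positive defect allows a polynomial rate while keeping consistency on $\mathcal M$, and the estimator (4) is then asymptotically minimax. The Hall–Welsh rate requires a defect at least of order $\log n$. When the scale constant is known, monotonicity costs nothing and a single order statistic loses less than 4.4%.

Two points are left open. For unknown scale, only the order of $R_n(\nu)$ was determined when $\nu\asymp1/\log n$ or $\nu\gtrsim\log n$. Also, the optimal choices of $k$ and $m$ depend on $\rho$ and $A$, and adaptation to these parameters under a defect constraint was not studied.
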